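# Healing Every Polarized Bubble at Once: Link Insertions with Size-Independent Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bubble radius of a web page is the expected number of steps, capped at $t$, that a random walk from the page needs to reach the opposite opinion. Haddadan, Menghini, Riondato and Upfal asked for the fewest new links that bring every radius below a threshold, and showed that this task is as hard as set cover. We prove that the hardness is confined to a window about as wide as the effect of one link. Let $\delta\le1$ bound the strength of a new link, essentially its probability of being clicked in a session. If some $k$ links meet prescribed targets, one per page, we find in polynomial time $k$ links that meet *all* the targets up to an error of $O(\delta\log^2(2/\delta))\,t$. With $Ck$ links, for $C$ above an absolute constant, the error is $O(\delta/C)\,t$. Both bounds hold on every directed graph and do not depend on its size. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the first is optimal up to the squared logarithm and the second up to a constant. The core of the proof is a discrepancy theorem for absorbing Markov chains.

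## 1 Introduction

A reader who follows hyperlinks may never meet an opposing view, even on a site that hosts many. Haddadan et al. [9] measure this effect by the *bubble radius* of a page. They call a page *parochial* if its radius is large, and define the *structural bias* of the graph as the total radius of the parochial pages.

The goal they set first is to heal all parochial pages with few new links. After proving it as hard as set cover, they turn to the average gain over the pages that were parochial at the start. That objective is submodular, but it promises nothing to any single page, and it ignores the threshold that defines the bias.

Standard methods can give a promise to each of the $n$ pages, at a price that grows with $n$. The greedy algorithm meets every target up to an error $\varepsilon t$ using $O(\log(n/\varepsilon))$ times the optimal number of links [11, 20]. Independent rounding needs a union bound over the pages. For general submodular constraints the logarithm is unavoidable, because they can express set cover.

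Bubble radii have more structure. A walk from one page continues as a walk from another, so healing a page also helps every page that leads to it. We use this to remove the dependence on $n$.

**Contributions.**

- We show that the links of *any* fractional solution can be rounded, within the same budget, so that no page loses more than $O(\delta\log^2(2/\delta))\,t$ (Theorem 5.4). Deleting a single link can already cost a page $\Omega(\delta t)$.
- We give an algorithm that meets arbitrary per-page targets up to that error with no extra links, or up to $O(\delta/C)\,t$ with $C$ times as many links (Theorem 5.1). The second guarantee needs no assumption on the graph or on the size of the weights, since $\delta=1$ is always allowed.
- We prove that an error of $\Omega(\delta/C)\,t$ is necessary (Theorem 4.1). Hence the best approximation ratio for healing with slack $\varepsilon t$ is $\Theta(\delta/\varepsilon)$ for $\varepsilon\le\delta/32$. The ratio is $1$ once $\varepsilon$ exceeds a constant times $\delta\log^2(2/\delta)$.
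- We derive a guarantee for the thresholded structural bias itself (Corollary 5.2). We also get a $(1+\varepsilon)$-approximation with $O(k/\varepsilon^2)$ edges for the maximum hitting time problem of Adriaens et al. [1] (Corollary 5.3).

Proofs omitted from the body are in Appendix A.

## 2 Related work

The model and the healing problem are from [9]. Fabbri et al. [6] and Coupette et al. [4] study related objectives under rewiring. Mavroforakis et al. [18] choose absorbing nodes for a given starting distribution.

The closest algorithmic work is by Adriaens, Wang and Gionis [1], who add edges to an undirected graph to lower the hitting time from one color to the other. For the average over starting nodes they obtain a factor $1+\varepsilon$ with $O(k\log(n/\varepsilon))$ edges. For the maximum they obtain $O(n^{3/4})$ with $O(k\log n)$ edges, or $O(d_{\mathrm m}\log^*k)$ with $k$ edges, where $d_{\mathrm m}$ is at most the maximum degree. Gionis, Mazzetto and Sarpe [8] recently optimized the one-step escape probability exactly, which gives instance-dependent factors for the average hitting time. We know of no earlier result that meets per-page targets with a loss independent of the graph.

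Our rounding builds on algorithmic discrepancy theory [2, 16]. The walk in Lemma 5.9 follows the exponential-potential method of Levy, Ramadas and Rothvoss [14] and the second-order view of Pesenti and Vladu [19]. The connection between determinants, singular values and discrepancy comes from [12, 15, 17]. The general bounds in those works depend on the size of the matrix, and ours must not.

Determinantal identities for Green's functions are classical in the study of loop-erased walks [7, 13]. Lemma 5.5 is in the spirit of multilevel sampling for $\varepsilon$-nets [3], and Lemma 5.6 uses Kingman's exponential martingale argument [10].

## 3 Preliminaries

Let $G=(V,E)$ be a directed graph on $n$ pages, each red or blue, with a stochastic transition matrix. Let $t\ge2$ be the exploration factor. Let $P$ be the transition matrix with all entries between different colors set to zero. A *$P$-walk* $X_0,X_1,\dots$ dies at the time $T$ at which the original walk first changes color. We use only that $P$ is substochastic, so both colors are treated together under one budget.

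### 3.1 Links and their strength

We are given a set $F$ of candidate links. Link $e$ goes from its source $v_e$ to a page of the other color and has weight $m_e\in(0,1]$. As in [9], inserting it multiplies the other weights out of $v_e$ by $1-m_e$. For $S\subseteq F$ put
$$q_S(v)=\prod_{e\in S:\,v_e=v}(1-m_e),\qquad Q_S=\operatorname{diag}(q_S)P .$$
The bubble radius of $u$ with horizon $\tau$, after inserting $S$, is
$$\mathsf B^\tau_S(u)=\sum_{s=0}^{\tau-1}(Q_S^s\mathbf 1)(u),\qquad \mathsf B_S=\mathsf B_S^t .$$

Equivalently, at each step of the $P$-walk every candidate at the current page is *clicked* independently with probability $m_e$. Let $\mathcal C_s$ be the set of candidates clicked at steps $0,\dots,s-1$. Then $(Q_S^s\mathbf 1)(u)=\mathbb P_u(T>s,\ S\cap\mathcal C_s=\emptyset)$.

This model covers every weight oracle under which the weight of the $j$-th new link at a page is non-increasing in $j$. An example is the rule $1/(\deg(v)+j)$ used in [9]. List the successive weights as separate candidates. Replacing the chosen candidates at a page by equally many of its first ones never increases a radius.

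Let $\gamma(v)=\sum_{i<t}P^i(v,v)\ge1$ be the return parameter of [9]. A number $\delta\in(0,1]$ is a *strength bound* if
$$\min\{1,\ m_e\gamma(v_e)\}\le\delta\qquad\text{for all }e\in F .$$
By the Markov property, the expected number of visits to $v$ in any $t$ consecutive steps is at most $\gamma(v)$, from any start. So a link is clicked within $t$ steps with probability at most $\delta$. In particular,
$$\mathsf B_{S\setminus\{e\}}(u)\le \mathsf B_S(u)+\delta t .\tag{1}$$

### 3.2 Fractional insertions

Suppose $\delta\le1/2$. Then $m_e\le1/2$, and $\lambda_e=-\ln(1-m_e)$ satisfies $\lambda_e\le2m_e$. For $y\in\mathbb R_{\ge0}^F$ write $|y|=\sum_ey_e$ and set
$$q_y(v)=\exp\Big(-\sum_{e:\,v_e=v}\lambda_ey_e\Big).$$
Define $Q_y$ and $\mathsf B^\tau_y$ as before. We identify a set with its indicator vector, and the two definitions then agree.

Let $N_e(s)$ count the visits to $v_e$ at steps $0,\dots,s-1$, and let $H_y(s)=\sum_e\lambda_ey_eN_e(s)$. Then
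$$\mathsf B_y^\tau(u)=\sum_{s<\tau}\mathbb E_u\big[\mathbf 1_{T>s}\exp(-H_y(s))\big].\tag{2}$$
Thus $\mathsf B^\tau_y(u)$ is convex and non-increasing in $y$. It is non-decreasing and $1$-Lipschitz in $\tau$, and $\mathsf B_y^\tau=\mathbf 1+Q_y\mathsf B_y^{\tau-1}$.

Put $\alpha=1-1/t$ and $L=\ln(2/\delta)$. We have $1/4\le\alpha^t\le1/2$ and $\alpha^{t-1}\ge1/3$. Cutting time into blocks of $t$ steps gives $\sum_i\alpha^iP^i(v,v)\le2\gamma(v)$. Therefore
$$\lambda_e\gamma(v_e)\le2\delta,\qquad \lambda_e\sum_{i\ge0}\alpha^iP^i(v_e,v_e)\le4\delta .\tag{3}$$

"Polynomial time" means expected time polynomial in the input size, $t$, $1/\delta$ and the inverse of any accuracy parameter. We describe the algorithms in exact arithmetic; polynomially many bits of precision suffice. All implied constants are absolute.

## 4 Targets and Structural Bias

For a threshold $r$, the structural bias after inserting $S$ is
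$$\rho_r(S)=\sum_{u:\ \mathsf B_S(u)\ge r}\mathsf B_S(u).$$
Haddadan et al. take $r=t/2$. Their *healing problem* asks for a smallest $S$ with $\rho_r(S)=0$. We approach it through the following problem.

**Problem 1.** Given a budget $k$ and a target $b_u\ge0$ for each page, find $S\subseteq F$ with $|S|\le k$ that minimizes the *excess* $\sum_u(\mathsf B_S(u)-b_u)_+$.

Write $\mathrm{OPT}_k(b)$ for the optimum. It is zero exactly when $k$ links can meet all the targets. Some slack in the targets is unavoidable.

**Theorem 4.1.** *Fix a rational $\delta\in(0,1]$ and $C\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm does the following. Given an instance with strength bound $\delta$ in which $k$ links bring every radius below $t/2$, it finds at most $Ck$ links that make every radius at most*
$$\frac t2+\frac{\delta}{32C}\,t .$$
*This holds even if $t$ is a constant and each color induces an acyclic graph.*

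## 5 Meeting the Targets with Insertions

Our main result matches this lower bound.

**Theorem 5.1.** *There is a randomized polynomial-time algorithm that, for any instance of Problem 1 with strength bound $\delta$, returns with probability at least $2/3$ a set $S$ with*
$$\sum_u\big(\mathsf B_S(u)-b_u-\varepsilon t\big)_+\le\mathrm{OPT}_k(b).\tag{4}$$
*It can guarantee either of the following:*

*(a) $|S|\le k$ and $\varepsilon=O(\delta\log^2(2/\delta))$;*

*(b) $|S|\le Ck$ and $\varepsilon=O(\delta/C)$, for any given $C\ge900$.*

The left side of (4) can be computed, so repetition boosts the success probability. Take $b_u=0$ on the initially parochial pages and $b_u=t$ elsewhere. Then (4) says that the average gain studied in [9] is within $\varepsilon t$ of optimal. Constant targets give the following.

**Corollary 5.2.** *Let $r>0$.*

*(i) Suppose that $k^*$ is the optimum of the healing problem. In randomized polynomial time one can find at most $k^*$ links that make every radius at most $r+O(\delta\log^2(2/\delta))\,t$. For any $\varepsilon>0$ one can find $O(1+\delta/\varepsilon)\,k^*$ links that make every radius at most $r+\varepsilon t$.*

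*(ii) For $b\equiv r$, the set $S$ of Theorem 5.1 satisfies, for every $\sigma>0$,*
$$\rho_{r+(\varepsilon+\sigma)t}(S)\le\frac1\sigma\min_{|S^*|\le k}\rho_r(S^*).$$

**Corollary 5.3.** *Consider the simple random walk on a connected undirected graph with red and blue nodes. Let $h^*$ be the least value of the maximum expected hitting time from a red node to the blue set, over all insertions of at most $k$ red–blue edges. In randomized polynomial time one can insert $O(k/\varepsilon^2)$ edges and achieve $(1+\varepsilon)h^*$.*

Part (a) of Theorem 5.1 rests on a rounding theorem that does not refer to targets.

**Theorem 5.4.** *Let $\delta\le1/2$, let $k$ be an integer, and let $x\in[0,1]^F$ with $|x|\le k$. In polynomial time one can find $S\subseteq F$ with $|S|\le k$ such that*
$$\mathsf B_S(u)\le\mathsf B_x(u)+O(\delta L^2)\,t\qquad\text{for every page }u .$$

The plan is as follows. We first round with a constant-factor loss in the budget. Separately, a discrepancy walk rounds almost all of $x$ with no loss in the budget, and it harms only pages that carry an $O(\delta)$ fraction of the mass of $x$. Restoring $x$ on those pages repairs the guarantee everywhere. The remaining fractional mass is small enough for the first method.

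### 5.1 Rounding with extra links

Consider a substochastic Markov chain on a finite set $W$. Each state $w$ has a mass $x_w\in[0,1]$, and at each visit it is *marked* independently with probability $p_w$. For $S\subseteq W$, let $M_S$ be the total mass of the distinct states marked strictly before the first marking of a state of $S$. If no state of $S$ is ever marked, all marked states count.

**Lemma 5.5.** *For $a\in(0,1]$, one can find in polynomial time $S\subseteq\operatorname{supp}x$ with $|S|\le74|x|/a$ and $\mathbb E_wM_S\le a$ for every $w\in W$.*

We apply this lemma to the *subdivided chain* of $P$, or of $\alpha P$, on $W=V\cup F$. From a page, that chain passes through the page's candidates in a fixed order, and then takes the original transition. Pages have mass zero and are never marked.

With $p_e=m_e$, Lemma 5.5 handles strong links. For weak links we mark each link more often than it is clicked, which gains a factor $\delta$.

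**Lemma 5.6.** *Let $\delta\le1/2$, $x\in[0,1]^F$ and $0<a\le1/12$. In polynomial time one can find $S\subseteq\operatorname{supp}x$ with $|S|\le75|x|/a$ such that, for every $y\ge0$ and every page $u$,*
$$\mathsf B_{y+\mathbf 1_S}(u)\le\mathsf B_{y+x}(u)+384\,a\delta t .$$

### 5.2 Rounding within the budget

In this subsection $\delta\le1/2$. For a substochastic matrix $Q$ and a complex $\zeta$ with $|\zeta|=\alpha$, let $\mathcal G_\zeta=(I-\zeta Q)^{-1}$. The structural fact behind our discrepancy bound is that all minors of $\mathcal G_\zeta$ are small.

**Lemma 5.7.** *For any pages $u_1,\dots,u_j$ and $v_1,\dots,v_j$,*
$$\Big|\det\big(\mathcal G_\zeta(u_i,v_l)\big)_{i,l\le j}\Big|\le\prod_{l=1}^j\mathcal G_\alpha(v_l,v_l).$$

Complex values of $\zeta$ let us treat all horizons together. For $\omega=(u,\tau)$ with $1\le\tau\le t$, put $f_\omega(y)=\mathsf B_y^\tau(u)/t$. Let $\|\cdot\|_*$ denote the sum of the singular values.

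**Lemma 5.8.** *Let $y\in[0,1]^F$, let $A\subseteq F$ have $N\ge1$ elements, and let $\pi$ be a probability distribution on the pairs $\omega$.*

*(a) For each $\omega$, $\ \sum_ey_e\,\partial_e^2f_\omega(y)\le4\delta$.*

*(b) The matrix $J(\omega,e)=\sqrt{\pi_\omega}\;\partial_ef_\omega(y)\sqrt{y_e(1-y_e)}$, with columns $e\in A$, satisfies $\|J\|_*\le c_1\delta L\sqrt N$ for an absolute constant $c_1$.*

So there is always a direction in which $y$ can move while the radii hardly change. Following such directions gives a nearly integral vector.

**Lemma 5.9.** *Given $x\in[0,1]^F$ with $|x|=\kappa$, one can find in polynomial time $y\in[0,1]^F$ with $|y|=\kappa$ and $Z\subseteq V$ such that:*

*(i) $\sum_e\min\{y_e,1-y_e\}\le\delta\kappa+10$;*

*(ii) $\sum_{e:\,v_e\in Z}x_e\le\delta\kappa$;*

*(iii) $\mathsf B^\tau_y(u)\le\mathsf B^\tau_x(u)+O(\delta L^2)\,t$ for all $u\notin Z$ and all $\tau\le t$.*

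The set $Z$ may contain most of the pages, since it is small only when measured by $x$. The next lemma shows that this is the measure that matters. It replaces the union bound over pages.

**Lemma 5.10.** *Let $\Delta\ge0$, and suppose that $\mathsf B^\tau_y(u)\le\mathsf B^\tau_x(u)+\Delta$ for all $u\notin Z$ and $\tau\le t$. Let $y'_e=\max\{x_e,y_e\}$ if $v_e\in Z$, and $y'_e=y_e$ otherwise. Then $\mathsf B^\tau_{y'}(u)\le\mathsf B^\tau_x(u)+\Delta$ for all $u\in V$ and $\tau\le t$.*

### 5.3 The algorithm

> **Algorithm 1** (rounding within the budget)
>
> **Input:** $x\in[0,1]^F$ with $|x|\le k$, and a strength bound $\delta<1/1801$.
>
> 1. Set $x'=(1-1801\delta)\,x$.
> 2. Apply Lemma 5.9 to $x'$ to get $y$ and $Z$.
> 3. Form $y'$ from $x'$, $y$ and $Z$ as in Lemma 5.10.
> 4. Let $S_1=\{e:y_e>1/2\}$, and let $w$ be $y'$ with the coordinates in $S_1$ set to zero.
> 5. Apply Lemma 5.6 to $w$ with $a=1/12$ to get $S_2$.
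> 6. Delete arbitrary links from $S_1\cup S_2$ until at most $k$ remain, and return the result.

*Proof of Theorem 5.4.* If $\delta\ge1/1801$, the empty set works, because all radii lie in $[0,t]$. Otherwise run Algorithm 1 and put $\kappa=|x'|$.

By Lemma 5.9(i) and (ii), $|S_1|\le\kappa+\delta\kappa+10$ and $|w|\le2\delta\kappa+10$. Also $|S_2|\le900|w|$. Hence
$$|S_1\cup S_2|\le(1+1801\delta)\kappa+9010\le k+9010 .$$
By (1), step 6 raises each radius by $O(\delta)t$.

The sets $S_1$ and $S_2$ are disjoint, and $\mathbf 1_{S_1}+w\ge y'$. Lemmas 5.6, 5.9(iii) and 5.10 therefore give, at every page,
$$\mathsf B_{S_1\cup S_2}\le\mathsf B_{y'}+32\delta t\le\mathsf B_{x'}+O(\delta L^2)\,t .$$
Finally, convexity on the segment from $0$ to $x$ gives $\mathsf B_{x'}\le\mathsf B_x+1801\delta t$. ∎

*Proof of Theorem 5.1.* Let $\mathcal X=\{x\in[0,1]^F:|x|\le k\}$, and put $C=1$ in part (a).

*Case $\delta\le1/2$.* The function $\sum_u(\mathsf B_x(u)-b_u)_+$ is convex, and its minimum over $\mathcal X$ is at most $\mathrm{OPT}_k(b)$. Its values and subgradients follow from the recurrence for $\mathsf B_x^\tau$. Minimize it by the ellipsoid method to additive accuracy $\eta=\delta t/C$. The resulting $x$ satisfies
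$$\sum_u(\mathsf B_x(u)-b_u-\eta)_+\le\mathrm{OPT}_k(b),$$
because raising the targets by $\eta$ either makes every term zero or lowers some term by $\eta$. For (a), round $x$ by Theorem 5.4. For (b), use Lemma 5.6 with $a=75/C$ and $y=0$.

*Case $\delta>1/2$.* The empty set satisfies (a). For (b), put $a=75/C$ and use the relaxation
$$\widetilde{\mathsf B}_x(u)=\mathbb E_u\sum_{s<t}\mathbf 1_{T>s}\Big(1-\sum_{e\in\mathcal C_s}x_e\Big)_+ .$$
It equals $\mathsf B_S(u)$ when $x=\mathbf 1_S$.

The quantity inside the expectation lies in $[0,t]$ and is $t|F|$-Lipschitz in $\|x\|_\infty$. Sample $O(a^{-2}(|F|\log(|F|/a)+\log n))$ walks, with their clicks, from each page. Apply Hoeffding's inequality and a union bound over the pages and a grid of mesh $a/(4|F|)$. With probability at least $2/3$, the empirical means $\widehat{\mathsf B}_x(u)$ are within $at$ of $\widetilde{\mathsf B}_x(u)$ for all $x$ and $u$.

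Minimizing $\sum_u(\widehat{\mathsf B}_x(u)-b_u-at)_+$ over $\mathcal X$ is a linear program, and its value is at most $\mathrm{OPT}_k(b)$. Round its solution $x$ by Lemma 5.5, applied to the subdivided chain of $P$ with $p_e=m_e$. This gives $|S|\le Ck$.

If $S\cap\mathcal C_s=\emptyset$, then $\sum_{e\in\mathcal C_s}x_e\le M_S$. So on every walk
$$\mathbf 1_{S\cap\mathcal C_s=\emptyset}\le\Big(1-\sum_{e\in\mathcal C_s}x_e\Big)_++M_S .$$
Hence $\mathsf B_S\le\widetilde{\mathsf B}_x+at\le\widehat{\mathsf B}_x+2at$, and (4) holds with $\varepsilon=3a=O(\delta/C)$. ∎

## 6 Conclusion

Up to roughly the effect of one link, all pages can be served as well as by any solution with the same budget, however large the graph is. The slack needed with $Ck$ links is $\Theta(\delta/C)\,t$, except for a possible factor $\log^2(2/\delta)$ when $C$ is small. Whether that factor can be removed is open.

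Our results are asymptotic. The constants are large, the running time is a high polynomial, and we report no experiments. A scalable algorithm with the same guarantees remains to be found. We also do not know whether the factor $1/\sigma$ in Corollary 5.2(ii) is necessary.

## A Missing proofs

### Proof of Theorem 4.1

For every $d\ge3$ and $\xi>0$, minimum vertex cover in $d$-uniform hypergraphs is NP-hard to approximate within $d-1-\xi$ [5]. Take $d=\lceil C\rceil+2\le4C$, so that a factor $C$ is NP-hard. Our gadget adapts the set cover reduction of [9].

Let $\varepsilon=\delta/(32C)$. Choose a multiple $t$ of $4$ with $\varepsilon t\ge3$, and put $\Delta=\lfloor\varepsilon t\rfloor+1$. Then
$$\varepsilon t<\Delta<2\varepsilon t-\tfrac14\le\frac{\delta(t/4-1)}{d}.$$

Given a $d$-uniform hypergraph, build the following graph.

- There are two blue pages. Each has a single edge, which goes to a red page.
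- Each vertex gets a red path of $t/4$ pages, whose last page points to the first blue page.
- Each hyperedge gets a red path of $t/4+\Delta$ pages. Its last page points, with equal weights, to the first pages of the paths of its $d$ vertices.
- Each red page has one candidate link, of weight $\delta$, to the second blue page.

Both colors induce acyclic graphs, so $\gamma\equiv1$ and $\delta$ is a strength bound. Every walk changes color within $t$ steps. The first page of a hyperedge path has radius $t/2+\Delta$.

Given a vertex cover, insert a link at the first page of the path of each of its vertices. Each such page gains $\delta(t/4-1)$. Every page on a hyperedge path then gains at least $\delta(t/4-1)/d>\Delta$. So all radii are below $t/2$.

Conversely, suppose that $S$ makes all radii at most $t/2+\varepsilon t$. For each hyperedge, $S$ must contain a link on its path or on the path of one of its vertices. Map a link on a vertex path to that vertex, and a link on a hyperedge path to any vertex of that hyperedge. The image is a vertex cover of size at most $|S|$.

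Running the supposed algorithm for every $k$ would thus approximate vertex cover within $C$. ∎

### Proof of Corollary 5.2

For (i), use $b\equiv r$ and try $k=0,1,\dots,|F|$. Return the first output that makes the left side of (4) zero. With high probability this happens by $k=k^*$, since $\mathrm{OPT}_{k^*}(b)=0$. For the second claim take $C=900+O(\delta/\varepsilon)$.

For (ii), note that $\mathrm{OPT}_k(b)\le\rho_r(S^*)$ whenever $|S^*|\le k$. A page with $\mathsf B_S(u)\ge r+(\varepsilon+\sigma)t$ contributes at least $\sigma t\ge\sigma\mathsf B_S(u)$ to the left side of (4). ∎

### Proof of Corollary 5.3

Assume $\varepsilon\le1/4$. For walks from red nodes, the $j$-th new edge at a red node $v$ acts as a link of weight $1/(\deg(v)+j)$. Since $1\le h^*\le n^3$, we can try all powers $h$ of $1+\varepsilon$ up to $2n^3$ and keep the best result.

Consider the power with $h^*\le h\le(1+\varepsilon)h^*$. Put $t=\lceil h/\varepsilon\rceil$, with target $h$ on red nodes and $t$ on blue nodes. Then $\mathrm{OPT}_k(b)=0$. Theorem 5.1(b) with $\delta=1$ gives $O(k/\varepsilon^2)$ edges after which every red radius is at most $h+\varepsilon^2t\le(1+2\varepsilon)h$.

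By Markov's inequality, a walk from a red node stays red for $t$ steps with probability at most $2\varepsilon$. By the Markov property, the new maximum hitting time $h'$ satisfies $h'\le(1+2\varepsilon)h+2\varepsilon h'$. It is finite, so $h'\le(1+O(\varepsilon))h^*$. Rescaling $\varepsilon$ completes the proof. ∎

### Proof of Lemma 5.5

*Construction.* For $j\ge0$ let $\theta_j=18\cdot8^j/a$ and $a_j=2^{-j-1}a$. Draw independent uniform variables $U_w\in[0,1)$ and define the nested sets
$$S_j=\{w:U_w<\theta_jx_w\}.$$
Let $\mu_j(w)=\mathbb E_wM_{S_j}$, where the expectation is over the walk and its marks only. The *level* $\ell(w)$ is the least $j$ with $\mu_j(w)\le a_j$. Output
$$S=\{w:w\in S_{\ell(w)}\}.$$

Once $\theta_j$ exceeds the inverse of the least positive mass, $S_j=\operatorname{supp}x$ and $\mu_j\equiv0$. So there are polynomially many levels. Each $\mu_j(w)$ is a mass-weighted sum of absorption probabilities, which we compute by solving linear systems.

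*The guarantee.* We show by induction on $j=\ell(w)$ that $\mathbb E_wM_S\le a_0+\dots+a_j$, which is less than $a$.

Let $\sigma$ be the first time at which the walk is at a state of level below $j$. A state visited before $\sigma$ has level at least $j$, so it lies in $S$ if it lies in $S_j$. Hence the mass marked before both $\sigma$ and the first mark in $S$ is at most $M_{S_j}$. Its mean is at most $a_j$.

The mass counted from time $\sigma$ on is at most the value of $M_S$ for the walk restarted at $\sigma$. By the strong Markov property and induction, its mean is at most $a_0+\dots+a_{j-1}$.

*The size.* If $w\in S\setminus S_0$, then for some $j$ we have $w\in S_{j+1}\setminus S_j$ and $\mu_j(w)>a_j$. The first event depends only on $U_w$ and has probability at most $7\theta_jx_w$. It is possible only if $x_w<1/\theta_j$.

Condition on a value of $U_w$ for which this event holds, and fix a walk from $w$ together with its marks. List the distinct marked states other than $w$ in order of first marking. Let $M'$ be the mass of those that precede the first member of $S_j$, so that $M_{S_j}\le x_w+M'$.

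If $M'>z$, then the shortest prefix of the list with mass greater than $z$ avoids $S_j$. Over the remaining uniform variables this has probability at most $\exp(-\theta_jz)$. Thus $\mathbb E M'^2\le2/\theta_j^2$. Averaging over the walk and using Jensen's inequality,
$$\mathbb E[\mu_j(w)^2\mid U_w]\le(1+\sqrt2)^2/\theta_j^2\le6/\theta_j^2 .$$
By Markov's inequality, and since $\theta_ja_j^2=4.5\cdot2^ja$,
$$\mathbb P(w\in S)\le\theta_0x_w+\sum_{j\ge0}\frac{42\,x_w}{\theta_ja_j^2}\le\frac{37x_w}{a}.$$
So $|S|\le74|x|/a$ with probability at least $1/2$. We repeat the construction until this holds. ∎

### Proof of Lemma 5.6

Put the links with $x_e>a$ into $S$. There are at most $|x|/a$ of them, and their contribution to $H_x-H_S$ is never positive. So we may set their masses to zero, assume that $x_e\le a$ for all $e$, and look for $74|x|/a$ further links.

Let $\Pi$ be the subdivided chain of $\alpha P$, and put $p_e=\lambda_e/(4\delta)$. By (3), $p_e\le1$, and the chain started at $e$ marks $e$ at most once in expectation. Let $S$ be given by Lemma 5.5. For each state put
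$$g_w=x_wp_w,\qquad h_w=p_w\mathbf 1_{w\in S}.$$
Let $\varphi(w)$ be the expected sum of $g$ along the chain from $w$, up to and including the first mark in $S$. Then
$$\varphi(w)=g_w+(1-h_w)(\Pi\varphi)(w).$$

The value $\varphi(w)$ is also the expected mass of all marks in that period, counted with multiplicity. A link outside $S$ that has been marked once is marked at most once more in expectation. The final mark has mass at most $a$. Hence
$$\varphi(w)\le2\,\mathbb E_wM_S+a\le3a .$$

Put $\theta=1/(12a)\ge1$ and $\psi=1+4\theta\varphi\in[1,2]$, with $\psi=1$ after death. Fix $w$ and let $z=4\theta(\Pi\varphi)(w)\in[0,1]$. The expected value of $\psi$ after one step from $w$ is $1+z$. Since $h_w\le1$ and $\theta\ge1$,
$$\exp(-\theta h_w)(1+z)\le(1-h_w/2)(1+z)\le1+(1-h_w)z\le2 .$$
Since $\theta g_w\le1/12$, we have $\exp(\theta g_w)\le1+2\theta g_w$. Therefore
$$\exp\big(\theta(g_w-h_w)\big)(1+z)\le1+(1-h_w)z+4\theta g_w=\psi(w).$$

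Let $W_i$ be the state of the chain after $i$ steps, and let $Y_i$ be the sum of $g-h$ over $W_0,\dots,W_{i-1}$. The chain is not stopped at marks here. We have shown that $\exp(\theta Y_i)\psi(W_i)$ is a nonnegative supermartingale. The maximal inequality gives $\mathbb P(\sup_iY_i>z)\le2\exp(-\theta z)$ for all $z\ge0$, so
$$\mathbb E\sup_iY_i\le2/\theta=24a .$$

The $\alpha P$-walk is the $P$-walk with independent extra killing. With probability $\alpha^t\ge1/4$ no extra killing occurs in the first $t$ steps. On that event, $H_x(s)-H_S(s)$ is one of the values $4\delta Y_i$ for each $s\le t$. Hence for the $P$-walk
$$\mathbb E_u\big(H_x(s)-H_S(s)\big)_+\le4\cdot4\delta\cdot24a=384\,a\delta .$$
Finally, $\exp(-H_y-H_S)-\exp(-H_y-H_x)\le(H_x-H_S)_+$, and the claim follows from (2). ∎

### Proof of Lemma 5.7

If two of the $v_l$ coincide, the determinant is zero. Otherwise let $D=\{v_1,\dots,v_j\}$.

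The entry $\mathcal G_\zeta(u,v)$ is the sum, over all walks from $u$ to $v$, of $\zeta^{\text{length}}$ times the probability of the walk under $Q$. Split each walk at its first visit to $D$. The matrix in the lemma then factors as $R\cdot\mathcal G_\zeta[D,D]$, where $R(i,v)$ is the same sum over the walks from $u_i$ that end at their first visit to $D$, at $v$. Each row of $R$ has $\ell_1$-norm at most $1$. Hadamard's inequality gives $|\det R|\le1$.

Let $\Omega_l$ be $I-\zeta Q$ with the rows and columns $v_1,\dots,v_l$ deleted. It is invertible because $|\zeta|<1$. By Jacobi's complementary minor identity and Cramer's rule,
$$\det\mathcal G_\zeta[D,D]=\frac{\det\Omega_j}{\det\Omega_0}=\prod_{l=1}^j\Omega_{l-1}^{-1}(v_l,v_l).$$
The $l$-th factor is a sum over the closed walks at $v_l$ that avoid $v_1,\dots,v_{l-1}$. Its modulus is at most $\mathcal G_\alpha(v_l,v_l)$. ∎

### Proof of Lemma 5.8

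**(a)** Fix $s<\tau$ and write $H=H_y$. By (2), it suffices to show that
$$\mathbb E_u\sum_ey_e\lambda_e^2N_e(s)^2\exp(-H(s))\le4\delta .$$
We have
$$N_e(s)^2\le2\sum_{i<s}\mathbf 1_{X_i=v_e}\cdot\#\{i':i\le i'<s,\ X_{i'}=v_e\}.$$
In the $i$-th term, bound $\exp(-H(s))$ by $\exp(-H(i+1))$, which is determined by $X_0,\dots,X_i$. Given these, the count has mean at most $\gamma(v_e)$. By (3), the expectation is at most
$$4\delta\;\mathbb E_u\sum_{i<s}\big(H(i+1)-H(i)\big)\exp(-H(i+1))\le4\delta\int_0^\infty\exp(-z)\,dz=4\delta .$$

**(b)** Write $Q=Q_y$ and $q=q_y$. For $|\zeta|=\alpha$ and $\omega=(u,\tau)$, define
$$J_\zeta(\omega,e)=\sqrt{\pi_\omega}\;\mathcal G_\zeta(u,v_e)\,\lambda_e\,q(v_e)\sqrt{y_e(1-y_e)},\qquad e\in A.$$
We first bound $\|J_\zeta\|_*$, and then write $J$ as an average of rescaled copies of the $J_\zeta$. Since $Q\le P$ entrywise, (3) gives
$$\lambda_e|\mathcal G_\zeta(u,v_e)|\le\lambda_e\mathcal G_\alpha(u,v_e)\le\lambda_e\mathcal G_\alpha(v_e,v_e)\le4\delta .\tag{5}$$

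*Frobenius norm.* For each page $v$,
$$q(v)\sum_{e:\,v_e=v}\lambda_ey_e=-q(v)\ln q(v)\le1-q(v).$$
Also $(I-\alpha Q)\mathbf 1\ge\mathbf 1-q$, so $\sum_v\mathcal G_\alpha(u,v)(1-q(v))\le1$. Together with (5), this shows that row $\omega$ of $J_\zeta$ has squared norm at most $4\delta\pi_\omega$. Hence $\|J_\zeta\|_F^2\le4\delta$.

*Singular values.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $J_\zeta$. By Lemma 5.7 and (5), a $j\times j$ minor with row set $I$ has squared modulus at most $(4\delta)^{2j}\prod_{\omega\in I}\pi_\omega$.

By the Cauchy–Binet formula, the sum of the squared moduli of these minors is the $j$-th elementary symmetric function of the $\sigma_i^2$. It is therefore at least $\sigma_j^{2j}$. Since $\sum_{|I|=j}\prod_{\omega\in I}\pi_\omega\le1/j!$,
$$\sigma_j^{2j}\le(4\delta)^{2j}\,\frac1{j!}\binom Nj\le\frac{(4\delta)^{2j}N^j}{(j!)^2}.$$
Using $j!\ge(j/3)^j$, we get $\sigma_j\le12\,\delta\sqrt N/j$.

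For $j\le\delta N$ use the Frobenius bound with the Cauchy–Schwarz inequality, and for larger $j$ use the last estimate:
$$\|J_\zeta\|_*\le\sqrt{\delta N}\sqrt{4\delta}+12\,\delta\sqrt N\big(1+\ln(1/\delta)\big)=O(\delta L\sqrt N).\tag{6}$$

*Averaging.* Differentiating $Q^s$ gives
$$\partial_e(Q^s\mathbf 1)(u)=-\lambda_e\sum_{i<s}Q^i(u,v_e)\,(Q^{s-i}\mathbf 1)(v_e).$$
Put $c_\zeta(v)=\sum_{j\ge1}\zeta^j(Q^j\mathbf 1)(v)$. Summing over $s$ and $\tau$,
$$\sum_{\tau\ge0}\zeta^\tau\,\partial_e\mathsf B_y^\tau(u)=-\frac{\zeta}{1-\zeta}\,\lambda_e\,\mathcal G_\zeta(u,v_e)\,c_\zeta(v_e).$$
The sequence $(Q^j\mathbf 1)(v)$, $j\ge1$, is nonnegative and non-increasing, and it starts at most at $q(v)$. Summation by parts gives $|(1-\zeta)c_\zeta(v)|\le2q(v)$.

Let $\mathbb E_\zeta$ denote the average over the circle $|\zeta|=\alpha$. Extracting the coefficient of $\zeta^\tau$ by Cauchy's formula yields
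$$J=\mathbb E_\zeta\Big[\frac{2}{t\,|1-\zeta|^2}\;D'_\zeta\,J_\zeta\,D''_\zeta\Big].$$
Here $D'_\zeta$ and $D''_\zeta$ are diagonal, with entries
$$D'_\zeta(\omega)=-\zeta^{1-\tau}\frac{|1-\zeta|^2}{(1-\zeta)^2},\qquad D''_\zeta(e)=\frac{(1-\zeta)\,c_\zeta(v_e)}{2q(v_e)} .$$
Their operator norms are at most $\alpha^{1-t}\le3$ and $1$, respectively. Moreover, $\mathbb E_\zeta|1-\zeta|^{-2}=1/(1-\alpha^2)\le t$. The triangle inequality gives $\|J\|_*\le6\max_\zeta\|J_\zeta\|_*$, and (6) completes the proof. ∎

### Proof of Lemma 5.9

If $\kappa=0$, take $y=x$ and $Z=\emptyset$. Assume $\kappa>0$.

*The potential.* Let $\mathcal T$ consist of the positive numbers among $\min\{t,\lfloor j\delta t\rfloor\}$ for $1\le j\le\lceil1/\delta\rceil$. Then $|\mathcal T|\le2/\delta$. For each $1\le\tau\le t$ there is $\tau'\in\mathcal T$ with $\tau\le\tau'\le\tau+\delta t$.

Give the pair $\omega=(u,\tau)\in V\times\mathcal T$ the weight
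$$w_\omega=\frac{1}{\kappa|\mathcal T|}\sum_{e:\,v_e=u}x_e .$$
These weights sum to $1$. Put $\beta=1/(\delta L)$ and
$$\Phi(y)=\sum_\omega w_\omega\exp\big(\beta(f_\omega(y)-f_\omega(x))\big),\qquad\Psi(y)=\sum_e\mathrm h(y_e),$$
where $\mathrm h(z)=-z\ln z-(1-z)\ln(1-z)$. We use the elementary bounds
$$\min\{z,1-z\}\le\mathrm h(z)\le\min\{1,\ 2\sqrt z,\ 2\sqrt{1-z}\}.$$
Let $\Lambda=16c_1^2+16$ and $K=18(\Lambda+1)$. Define
$$\Gamma(s)=K\ln\frac{s}{s+\kappa},\qquad\Theta(y)=\ln\Phi(y)+\Gamma(\Psi(y)).$$
The function $\Gamma$ is negative, increasing and concave.

Start at $y=x$. While $\Psi(y)>\delta\kappa+10$, we take a step that preserves $|y|$ and lowers $\Theta$.

*There are many active links.* Let $\xi=1/(4|F|^2)$, let $A=\{e:\xi\le y_e\le1-\xi\}$, and put $N=|A|$. The links outside $A$ contribute at most $1$ to $\Psi$. The links in $A$ therefore contribute at least $\max\{9,\Psi/2\}$. They contribute at most $\min\{N,2\sqrt{N\kappa}\}$, by the bounds on $\mathrm h$ and the Cauchy–Schwarz inequality. So $N\ge9$, $\Psi\le2N$ and $\Psi^2\le16N\kappa$. It follows that
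$$\Gamma'(\Psi)=\frac{K\kappa}{\Psi(\Psi+\kappa)}\ge\frac{K}{18N}=\frac{\Lambda+1}{N}.\tag{7}$$

*A direction of negative curvature.* Let $\pi_\omega$ be the share of the term $\omega$ in $\Phi(y)$, and let $J$ be as in Lemma 5.8. Let $D=\operatorname{diag}(\sqrt{y_e(1-y_e)})_{e\in A}$, and let
$$\Sigma=D\Big(\sum_\omega\pi_\omega\nabla^2f_\omega(y)\Big)D,$$
with the Hessians restricted to $A$. The matrix $\Sigma$ is positive semidefinite by convexity. Its trace is at most $4\delta$ by Lemma 5.8(a).

Choose a unit vector $g\in\mathbb R^A$ orthogonal to

- the top $\lfloor N/4\rfloor$ right singular vectors of $J$,
- the top $\lfloor N/4\rfloor$ eigenvectors of $\Sigma$, and
- the vector $D\mathbf 1$.

These are fewer than $N$ constraints, so $g$ exists. It satisfies
$$\|Jg\|\le\frac{4\|J\|_*}{N}\le\frac{4c_1\delta L}{\sqrt N},\qquad g^\top\Sigma g\le\frac{16\delta}{N}.$$
Let $z=Dg$, extended by zero outside $A$. Then $\sum_ez_e=0$, and, since $L\ge1$,
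$$z^\top(\nabla^2\ln\Phi)\,z\le\beta^2\|Jg\|^2+\beta\,g^\top\Sigma g\le\frac{\Lambda}{N}.$$
Because $\mathrm h''(y_e)=-1/(y_e(1-y_e))$, the second derivative of $\Psi$ along $z$ is exactly $-1$. By (7) and the concavity of $\Gamma$, the second derivative of $\Theta$ along $z$ is at most $-1/N\le-1/|F|$.

*The step.* Choose the sign of $z$ so that the first derivative of $\Theta$ along $z$ is not positive, and move to $y+\eta z$. For $\eta\le\xi/2$, the moving coordinates stay in $[\xi/2,1-\xi/2]$. On this segment the first three derivatives of $\Psi$ along $z$ are polynomially bounded. So for a small inverse-polynomial $\eta$, the value of $\Psi$ changes by at most $1$, and the first three derivatives of $\Gamma$ stay bounded.

By (2), the $j$-th derivative of $f_\omega$ along $z$ has modulus at most $(2t|F|)^j$. The third derivative of $\Theta$ on the segment is therefore bounded by a fixed polynomial in $|F|$, $t$ and $1/\delta$. By Taylor's theorem, a fixed inverse-polynomial $\eta$ lowers $\Theta$ by at least $\eta^2/(4|F|)$ in every step.

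*Termination.* If no step is taken, then $y=x$ and $\Phi(y)=1$. Otherwise $\Theta(x)\le0$, and every iterate has $\Psi\ge\delta\kappa$. Hence every iterate satisfies
$$\Gamma(\Psi)\ge-K\ln(1+1/\delta)\ge-KL .$$
Since $\ln\Phi\ge-\beta$, the potential $\Theta$ stays above $-\beta-KL$. So the walk stops after polynomially many steps. In both cases the final point has
$$\Psi(y)\le\delta\kappa+10,\qquad\ln\Phi(y)\le KL .$$
The first inequality gives (i).

*The exceptional pages.* Let $Z$ be the set of pages $u$ such that, for some $\tau\in\mathcal T$,
$$\beta\big(f_{(u,\tau)}(y)-f_{(u,\tau)}(x)\big)>(K+2)L .$$
Keeping one such term of $\Phi(y)$ for each $u\in Z$ gives
$$\sum_{e:\,v_e\in Z}x_e\le\kappa|\mathcal T|\exp(-2L)\le\kappa\cdot\frac2\delta\cdot\frac{\delta^2}{4}\le\delta\kappa,$$
which is (ii). For $u\notin Z$ and $1\le\tau\le t$, take $\tau'\in\mathcal T$ as above. Then
$$\mathsf B_y^\tau(u)\le\mathsf B_y^{\tau'}(u)\le\mathsf B_x^{\tau'}(u)+(K+2)\delta L^2t\le\mathsf B_x^\tau(u)+\big((K+2)\delta L^2+\delta\big)t ,$$
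which is (iii). ∎

### Proof of Lemma 5.10

We use induction on $\tau$. The case $\tau=0$ is trivial. For $u\notin Z$, the claim follows from $y'\ge y$.

For $u\in Z$ we have $q_{y'}(u)\le q_x(u)$, so row $u$ of $Q_{y'}$ is at most row $u$ of $Q_x$. By the induction hypothesis, and because $Q_x$ is substochastic,
$$\mathsf B^\tau_{y'}(u)=1+(Q_{y'}\mathsf B^{\tau-1}_{y'})(u)\le1+\big(Q_x(\mathsf B_x^{\tau-1}+\Delta\mathbf 1)\big)(u)\le\mathsf B_x^\tau(u)+\Delta .\qquad∎$$
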